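# Residual Quantiles in Competitive On-Line Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk's bound for on-line linear regression allows a regret of about $nY^2\ln T$, where $n$ is the dimension, $T$ is the number of trials and $Y$ bounds the responses. We construct a strategy that always satisfies this bound and also has regret at most $\sum_k n\rho_k^2/(n+k)$ plus a constant. Here $\rho_k\le Y$ is the least value of the $k$th largest residual over the linear functions in a ball that grows exponentially with $k$. The new bound is optimal, for every sequence of such quantiles, to within an additive term linear in $n$. It follows that $Y$ can be replaced by the unknown noise level, even in the presence of outliers, and that $T$ can be replaced by the best loss with no change in the leading constant. On some data the regrets of Vovk's algorithm and of ridge regression exceed our bound by an arbitrarily large factor.

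## 1 INTRODUCTION

In competitive regression nothing is assumed about the origin of the data. An on-line algorithm is judged by its regret, the amount by which its square loss $L_T$ over $T$ trials exceeds the loss $L_T^*$ of the best linear function. Suppose that the responses and all $n$ attributes lie in $[-1,1]$ and that the competing weight vectors have Euclidean norm at most 1. Theorem 1 of Vovk [15] (see also [1, 16]), with regularization parameter $n$, says that the Aggregating Algorithm (AA) achieves

$$L_T\le L_T^*+n\ln(1+T/n)+n. \tag{1}$$

The coefficient of $\ln T$ is optimal in the worst case [5, 16].

One line of later work asks whether the dependence on the scale of the weights and attributes can be removed. This is possible when the attributes are known in advance (Bartlett et al. [2], Gaillard et al. [5]), and otherwise only for $n=1$ (Chen et al. [4]). Those bounds keep the term of order $n\ln T$.

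A second line makes this term smaller on easy data. Orabona et al. [11] replaced $\ln T$ by the logarithm of the competitor's loss, with a factor that depends on the range of the competitor's predictions. The work closest to ours is that of Moroshko and Crammer [10]. In their bounds, which come in both $\ln T$ and $\ln L_T^*$ forms, the factor is proportional to the competitor's largest squared residual. This is sometimes better than (1) and sometimes worse, since the least-squares function can have large residuals even when another linear function fits every response closely.

We separate the function with which we compete from the functions that measure how easy the data are. Let $\rho_k$ be the minimum, over weight vectors of norm at most $e^{k/n}$, of the $k$th largest absolute residual. (This is the criterion of Rousseeuw's [14] least median of squares, with an arbitrary quantile in place of the median.) A special case of our main result is that one strategy ensures both (1) and

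$$L_T\le L_T^*+\sum_{k=1}^T\frac{n\rho_k^2}{n+k}+18n. \tag{2}$$

Different $k$ may use different weight vectors, and none of them need be close to the best one. The zero vector gives $\rho_k\le1$, and substituting this into (2) returns the logarithm in (1).

The coefficients in (2) cannot be improved. For any prescribed bounds $1\ge\sigma_1\ge\dots\ge\sigma_T$ on the $\rho_k$, every algorithm can be forced to have regret at least $\sum_k n\sigma_k^2/(n+k)-26n$. Another consequence of the main result is

$$L_T\le L_T^*+n\ln(1+L_T^*/n)+20n, \tag{3}$$

which has the leading constant of (1) but does not involve $T$.

## 2 ALGORITHM

At each trial $t$ Nature announces $x_t\in\mathbb R^n$, Learner predicts $p_t\in\mathbb R$, and Nature, having seen $p_t$, announces $y_t\in\mathbb R$. All strategies are assumed measurable. A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm.

The algorithm has a parameter $a>0$. It also uses a *signal* $z_t$, which can be any vector of fixed dimension that is available before $y_t$.

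> $A:=aI;\ b:=0;\ d:=0;\ Z:=0$
> FOR $t=1,2,\ldots$:
> > receive $x_t$ and form the signal $z_t$
> > $A:=A+x_tx_t';\quad h_t:=x_t'A^{-1}x_t;\quad Z:=\max(Z,\|z_t\|)$
> > $g_t:=d\cdot z_t/(2Z^2)$, or $g_t:=0$ if $Z=0$
> > predict $p_t:=b'A^{-1}x_t+h_tg_t$
> > receive $y_t$
> > $b:=b+y_tx_t;\quad d:=d+h_t(y_t-g_t)z_t$
>
> END FOR.

Without the term $h_tg_t$ this is Vovk's algorithm. Supplying that algorithm with a guess $g_t$ of the response is a known device (Jacobsen and Cutkosky [7]; see also [12]), and the general idea of learning such guesses appears in Rakhlin and Sridharan [13]. We learn them by gradient descent in which trial $t$ has weight $h_t$.

We use two signals. The *plain signal* is $z_t=x_t$. With it the algorithm takes $O(n^2)$ operations per trial and needs no bounds on the data.

The *quantile signal* is a number, defined in full in Section A.2. It is obtained in three stages:

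1. For every radius, the Weighted Majority Algorithm [9] predicts an interval of that radius for $y_t$.
2. For every cut-off radius, the intervals above the cut-off are converted into one point prediction.
3. The AA chooses among the cut-offs, separately for each order of magnitude of the weights of the trials.

This signal requires bounds on $x_t$ and $y_t$. We do not claim that it can be computed efficiently.

## 3 BOUNDS

The results of this section and the next are proved in the Appendix. Write

$$L_T(w):=\sum_{t=1}^T(y_t-w\cdot x_t)^2,\qquad L_T(\text{Learner}):=\sum_{t=1}^T(y_t-p_t)^2 .$$

As in [15], the benchmark is

$$\Phi_T:=\inf_{w\in\mathbb R^n}\left(L_T(w)+a\|w\|^2\right).$$

Put $A_t:=aI+\sum_{s\le t}x_sx_s'$ and $\lambda_t:=\ln\det A_t-\ln\det A_{t-1}$. Vovk's theorem states that, when $|y_t|\le Y$ for all $t$, the AA ensures

$$L_T(\text{Learner})\le\Phi_T+Y^2\ln\det\left(I+\frac1a\sum_{t=1}^Tx_tx_t'\right)=\Phi_T+Y^2\sum_{t=1}^T\lambda_t. \tag{4}$$

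Suppose also that $\|x_t\|_\infty\le X$. For $k=1,\dots,T$ let

$$\rho_k:=\min_{\|u\|\le (Y/X)e^{k/n}}\Big(\text{the $k$th largest of }|y_1-u\cdot x_1|,\dots,|y_T-u\cdot x_T|\Big).$$

Then $Y\ge\rho_1\ge\dots\ge\rho_T$. With $\ln^+:=\max(\ln,0)$, put

$$\ell:=\ln^+(nX^2/a),\qquad C:=Y^2\big(n\ell+2\ln(1+\ell)+17n\big).$$

**Theorem 1** *Fix $n$ and $a,X,Y>0$, and let Nature obey $\|x_t\|_\infty\le X$ and $|y_t|\le Y$. The algorithm with the quantile signal ensures, for every $T$, both (4) and*

$$L_T(\text{Learner})\le\Phi_T+\sum_{k=1}^T\frac{n\rho_k^2}{n+k}+C. \tag{5}$$

Taking $X=Y=1$ and $a=n$, so that $\ell=0$ and $\Phi_T\le L_T^*+n$, gives (2). Here are two consequences for general $a$.

- Suppose some $u$ with $\|u\|\le(Y/X)e^{K/n}$ has absolute residuals at most $\sigma\le Y$ on all but $K$ trials. Then $\rho_k\le\sigma$ for $k>K$, so

$$L_T(\text{Learner})\le\Phi_T+n\sigma^2\ln\left(1+\frac Tn\right)+n(Y^2-\sigma^2)\ln\left(1+\frac Kn\right)+C .$$

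  Learner knows none of $u,\sigma,K$. The number of outliers costs a logarithm, and the norm of $u$ only an iterated logarithm.

- With no further assumptions,

$$L_T(\text{Learner})\le\Phi_T+nY^2\ln\left(1+\ell+\frac{\Phi_T}{nY^2}\right)+nY^2+C,$$

  which implies (3). To see this, let $w$ attain $\Phi_T$ and let $K:=\lfloor n\ell+\Phi_T/Y^2\rfloor$. For $k>K$ we have $X^2\|w\|^2/Y^2\le e^{\ell}\Phi_T/(nY^2)\le e^{k/n}$, so $\rho_k^2\le\Phi_T/k$. These $k$ contribute at most $n\Phi_T/(K+1)\le nY^2$ to the sum in (5). The others contribute at most $nY^2\ln(1+K/n)$.

Theorem 1 rests on the following inequality, which holds for arbitrary real data.

**Theorem 2** *For any signals, and with $Z_T:=\max_{t\le T}\|z_t\|$, the algorithm of Section 2 ensures*

$$L_T(\text{Learner})\le\Phi_T+\inf_u\left(\sum_{t=1}^T\lambda_t(y_t-u\cdot z_t)^2+2Z_T^2\|u\|^2\right). \tag{6}$$

The choice $u=0$ gives (4), so no signal can spoil Vovk's bound. With the plain signal, if $\|x_t\|\le R$ and some $u$ satisfies $|y_t-u\cdot x_t|\le\sigma_t$ for all $t$, then

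$$L_T(\text{Learner})\le\Phi_T+\sum_{t=1}^T\sigma_t^2\lambda_t+2R^2\|u\|^2. \tag{7}$$

Thus, when there are no outliers, an efficient algorithm already replaces $Y$ by the noise level.

The next theorem shows that the sum in (5) is the right one for every sequence of quantiles.

**Theorem 3** *Fix $n$, $T$ and $1\ge\sigma_1\ge\dots\ge\sigma_T\ge0$. Nature has a stochastic strategy that draws a vector $u$ with $\|u\|\le1$, obeys $\|x_t\|_\infty\le1$, $|y_t|\le1$ and $|y_t-u\cdot x_t|\le\sigma_t$, and forces every stochastic strategy for Learner to satisfy*

$$\mathbf E\left(L_T(\text{Learner})-L_T(u)-n\|u\|^2\right)\ge\sum_{k=1}^T\frac{n\sigma_k^2}{n+k}-26n .$$

Such data have $\rho_k\le\sigma_k$ for all $k$. So, in the setting of (2), the minimax regret over all data with $\rho_k\le\sigma_k$ lies between $\sum_k n\sigma_k^2/(n+k)-26n$ and $\sum_k n\sigma_k^2/(n+k)+18n$. One strategy attains the upper bound for all $(\sigma_k)$ at once.

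We deduce Theorem 3 from a lower bound that applies to each sequence of attributes separately.

**Theorem 4** *Fix $a,R>0$, vectors $x_1,\dots,x_T$ of norm at most $R$, numbers $\sigma_1\ge\dots\ge\sigma_T\ge0$, and an orthonormal basis of $\mathbb R^n$. Nature has a stochastic strategy that draws $u$ with coordinates in this basis at most $\sigma_1/(2R)$ in absolute value, obeys $|y_t-u\cdot x_t|\le\sigma_t$, and forces*

$$\mathbf E\left(L_T(\text{Learner})-L_T(u)-a\|u\|^2\right)\ge\sum_{t=1}^T\sigma_t^2\lambda_t-n\sigma_1^2\left(20+\ln^+\frac{R^2}a\right)$$

*for every stochastic strategy for Learner, even one that knows all $x_t$ and $\sigma_t$ in advance.*

For $a\ge R^2$ this matches (7) to within $21n\sigma_1^2$.

## 4 COMPARISONS

The improvement cannot be obtained by a better analysis of the older algorithms. Let $n=X=Y=1$, fix an integer $N\ge2$, and let Nature repeat the following block of pairs $(x_t,y_t)$:

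$$(1,1),\quad\text{followed by $N^3$ copies of }(N^{-2},-N^{-1}). \tag{8}$$

At the end of each block $\sum_t x_ty_t=0$, so the best weight is $w=0$, and its largest residual is 1. The weight $u=1$ has a larger total loss, but all its residuals are at most $2/N$ in absolute value.

**Theorem 5** *On the data (8), let $T\to\infty$ through the ends of blocks. The AA and ridge regression (with any $a>0$, and with or without truncation to $[-1,1]$) and the algorithm of Moroshko and Crammer (with any $a>1$) all suffer*

$$L_T(\text{Learner})\ge\Phi_T+\frac N{N+1}\ln T-O(1).$$

*The algorithm of Section 2, with either signal, suffers*

$$L_T(\text{Learner})\le\Phi_T+\frac4{N^2}\ln T+O(1).$$

So the older algorithms can incur almost their full worst-case regret on data that are arbitrarily close to noiseless.

## 5 CONCLUSION

The logarithmic term in Vovk's bound is a harmonic sum whose $k$th term is charged at the rate $Y^2$. We have shown that the $k$th term need only be charged at the rate $\rho_k^2$, and that this is optimal up to an additive constant. The numerical constants have not been optimized. We do not know whether (5) can be attained in polynomial time.

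## APPENDIX: PROOFS

We prove the theorems in the order 2, 1, 4, 3, 5. We write $z_+:=\max(z,0)$.

### A.1 Proof of Theorem 2

Let $v_t:=x_t'A_{t-1}^{-1}x_t$. The formulas for rank-one updates give

$$1-h_t=\frac1{1+v_t},\qquad\lambda_t=\ln(1+v_t)=-\ln(1-h_t).$$

They also give $p_t=(1-h_t)m_t+h_tg_t$, where $m_t:=w_{t-1}\cdot x_t$ and $w_{t-1}$ attains $\Phi_{t-1}$. Since

$$L_{t-1}(w)+a\|w\|^2=\Phi_{t-1}+(w-w_{t-1})'A_{t-1}(w-w_{t-1}),$$

adding $(y_t-w\cdot x_t)^2$ and minimizing over $w$ yields

$$\Phi_t-\Phi_{t-1}=\frac{(y_t-m_t)^2}{1+v_t}=(1-h_t)(y_t-m_t)^2. \tag{9}$$

Put $r_t:=y_t-g_t$. By convexity, $(y_t-p_t)^2\le\Phi_t-\Phi_{t-1}+h_tr_t^2$. It remains to bound $\sum_th_tr_t^2$, which we do by a weighted form of the analysis of gradient descent [3].

Let $d_t:=\sum_{s\le t}h_sr_sz_s$ and $\Psi_t:=\|d_t\|^2/(2Z_t^2)$, with $\Psi_t:=0$ if $Z_t=0$. Then, for any $u$,

$$\Psi_t\le\Psi_{t-1}+2h_tr_tg_t+\tfrac12h_t^2r_t^2,\qquad\Psi_T\ge2u\cdot d_T-2Z_T^2\|u\|^2 .$$

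With $e_t:=y_t-u\cdot z_t$ we have $u\cdot z_t-g_t=r_t-e_t$, so

$$\sum_th_t\left(2r_t(r_t-e_t)-\tfrac12h_tr_t^2\right)\le2Z_T^2\|u\|^2 .$$

The expression in parentheses equals $r_t^2+(1-h_t/2)r_t^2-2r_te_t$, which is at least $r_t^2-e_t^2/(1-h_t/2)$. Finally,

$$\frac{h_t}{1-h_t/2}=\sum_{i\ge1}\frac{h_t^i}{2^{i-1}}\le\sum_{i\ge1}\frac{h_t^i}i=\lambda_t .$$

Hence $\sum_th_tr_t^2\le\sum_t\lambda_te_t^2+2Z_T^2\|u\|^2$. ∎

### A.2 Proof of Theorem 1

**Lemma 1** *If $\|x_t\|\le R$ for all $t$ and $c:=R^2/a$, then $\sum_t(\lambda_t-\theta)_+\le n\ln^+(c/\theta)$ for every $\theta>0$.*

*Proof.* Let $S:=\{t:\lambda_t>\theta\}$ and $k:=|S|$. Deleting the trials outside $S$ can only increase $v_t$, and hence $\lambda_t$, for $t\in S$. By this and the inequality between the arithmetic and geometric means,

$$\sum_{t\in S}\lambda_t\le\ln\det\Big(I+\frac1a\sum_{t\in S}x_tx_t'\Big)\le n\ln\Big(1+\frac{kc}n\Big).$$

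Since $1+kc/n\le\max(1,c/\theta)(1+k\theta/n)$, the right side is at most $n\ln^+(c/\theta)+k\theta$. ∎

We also use the mixability of the square loss [16]. For a probability measure $P$ on $[-1,1]$, put $G(y):=-2\ln\int e^{-(y-g)^2/2}P(dg)$. Then $\gamma:=(G(-1)-G(1))/4$ lies in $[-1,1]$ and

$$(y-\gamma)^2\le G(y)\quad\text{for all }y\in[-1,1]. \tag{10}$$

Dividing the responses, predictions and weights by $Y$, we may assume $Y=1$. Put $R:=X\sqrt n$ and $c:=R^2/a$, so that $\|x_t\|\le R$ and $\ell=\ln^+c$. Steps 1–3 define the quantile signal. Its definition involves neither $T$ nor the $\rho_k$.

**Step 1: intervals.** For each $s\in[0,1]$ Learner keeps a finite measure on weight vectors $w$, initially

$$\sum_{i\ge0}2^{-i-1}\,\mathcal N\big(0,\,e^{2i}R^{-2}I\big).$$

At trial $t$, let $I_t(s)$ be the closed interval of radius $\sqrt s$ centred at the smallest median of $w\cdot x_t$ under the normalized current measure. Call the trial a *miss* if $y_t\notin I_t(s)$. After a miss the measure is halved on the set $\{w:|y_t-w\cdot x_t|>\sqrt s\}$. Otherwise it is left unchanged. By induction on $t$, the centres are Borel functions of $s$.

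Let $M(s)$ be the number of misses in the first $T$ trials. We claim that

$$\sqrt s\ge\rho_k+e^{-k/n}\quad\Longrightarrow\quad M(s)\le15(k+n). \tag{11}$$

Write $M=M(s)$. At each miss the halved set carries at least half of the mass, so the final mass is at most $(3/4)^M$. Each $w$ has had its weight multiplied by $2^{-m(w)}$, where $m(w)$ counts the misses with $|y_t-w\cdot x_t|>\sqrt s$.

We bound the final mass from below by comparison with a Gaussian, as in [8]. Let $u$ attain $\rho_k$, let $i:=\lceil k/n\rceil$, and let $Q:=\mathcal N(u,\,e^{-2k/n}(2R)^{-2}I)$. Fewer than $k$ trials have $|y_t-u\cdot x_t|>\rho_k$. On any other trial, $|y_t-w\cdot x_t|>\sqrt s$ implies $|(w-u)\cdot x_t|>e^{-k/n}$. Under $Q$ this is a deviation of more than two standard deviations, so it has probability less than $1/20$. Hence $\mathbf E_Qm\le k+M/20$.

Since $\|u\|^2\le ne^{2i}R^{-2}$, the relative entropy $D$ of $Q$ with respect to $\mathcal N(0,e^{2i}R^{-2}I)$ satisfies

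$$D\le n\ln\big(2e^{i+k/n}\big)+n/2 .$$

By Jensen's inequality, the logarithm of the final mass is at least $-(i+1)\ln2-D-(\ln 2)\,\mathbf E_Qm$. Using $i\le k/n+1$, we get

$$M\Big(\ln\frac43-\frac{\ln2}{20}\Big)\le(2+2\ln2)k+\Big(\frac32+3\ln2\Big)n\le3.6(k+n).$$

The coefficient of $M$ exceeds $1/4$, which proves (11).

Now put $\bar\rho_k:=\min(1,\rho_k+e^{-k/n})$ and

$$k(s):=1+\#\{k\le T:\bar\rho_k^2>s\},\qquad B(s):=60(k(s)+n).$$

The function $B$ is non-increasing, and

$$4M(s)\le B(s)\quad\text{for }0\le s<1. \tag{12}$$

Indeed, if $k(s)\le T$ then (11) applies with $k=k(s)$, because $\bar\rho_k$ is non-increasing in $k$. Otherwise $M(s)\le T<k(s)$.

**Step 2: points.** For $r\in[0,2]$ and $y\in[-1,1]$ define

$$F_t^r(y):=r+4\int_{\min(r,1)}^1\mathbf 1\{y\notin I_t(s)\}\,ds .$$

Writing $F=F_t^r$, we claim that

$$\tilde y-y\le\sqrt{F(y)}+\sqrt{F(\tilde y)}\quad\text{for all }y,\tilde y\in[-1,1]. \tag{13}$$

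Let $\delta:=(\tilde y-y)/2$. If $\delta\le\sqrt r$, the claim follows from $F\ge r$. Otherwise $r<\delta^2\le1$, and for $r\le s<\delta^2$ the interval $I_t(s)$ is too short to contain both points. So $(F(y)-r)+(F(\tilde y)-r)\ge4(\delta^2-r)$. By concavity of the square root,

$$\sqrt{F(y)}+\sqrt{F(\tilde y)}\ge\sqrt r+\sqrt{4\delta^2-3r}\ge2\delta,$$

where the last step uses $(2\delta-\sqrt r)^2\le4\delta^2-3r$. This proves (13).

Define

$$\gamma_t^r:=\max\Big(-1,\ \sup_{|y|\le1}\big(y-\sqrt{F_t^r(y)}\big)\Big)\in[-1,1].$$

This number is known before $y_t$ and is continuous in $r$. By (13),

$$(y-\gamma_t^r)^2\le F_t^r(y)\quad\text{for all }y\in[-1,1]. \tag{14}$$

**Step 3: layers.** For $j\ge1$ put $\omega_{t,j}:=\min\big(1,(2^j\lambda_t-1)_+\big)$. For every integer $i\ge0$,

$$(\lambda_t-1)_++\sum_{j=1}^i2^{-j}\omega_{t,j}=(\lambda_t-2^{-i})_+ , \tag{15}$$

and both sides tend to $\lambda_t$ as $i\to\infty$.

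For each $j$, give $r\in[0,2]$ the probability density proportional to

$$\exp\Big(-\tfrac12\sum_{\tau<t}\omega_{\tau,j}(y_\tau-\gamma_\tau^r)^2\Big).$$

Let $\gamma_{t,j}$ be the prediction (10) for the resulting distribution $P$ of $\gamma_t^r$. The quantile signal is

$$z_t:=\frac1{\lambda_t}\sum_{j\ge1}2^{-j}\omega_{t,j}\gamma_{t,j},$$

with $z_t:=0$ if $\lambda_t=0$. By (15) it is a convex combination of $0$ and the $\gamma_{t,j}$. Hence $|z_t|\le1$ and

$$\lambda_t(y_t-z_t)^2\le(\lambda_t-1)_++\sum_{j\ge1}2^{-j}\omega_{t,j}(y_t-\gamma_{t,j})^2. \tag{16}$$

Since $0\le\omega_{t,j}\le1$, Jensen's inequality and (10) give

$$\int e^{-\omega_{t,j}(y_t-g)^2/2}P(dg)\le e^{-\omega_{t,j}(y_t-\gamma_{t,j})^2/2}.$$

Multiplying over $t$,

$$\sum_t\omega_{t,j}(y_t-\gamma_{t,j})^2\le-2\ln\left(\frac12\int_0^2\exp\Big(-\frac12\sum_t\omega_{t,j}(y_t-\gamma_t^r)^2\Big)dr\right).$$

Let $N_j:=\sum_{t\le T}\omega_{t,j}$. Choose $r_j\in[0,1]$ such that $B\ge N_j$ on $[0,r_j)$ and $B<N_j$ on $(r_j,1]$. For $r\in[r_j,r_j+1]$, inequalities (14) and (12) give

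$$\sum_t\omega_{t,j}(y_t-\gamma_t^r)^2\le N_jr+\int_{r_j}^1B(s)\,ds=N_j(r-r_j)+\int_0^1\min(N_j,B(s))\,ds .$$

Since $\frac12\int_0^1e^{-N_jz/2}dz\ge1/(N_j+2)$, we conclude that

$$\sum_t\omega_{t,j}(y_t-\gamma_{t,j})^2\le\int_0^1\min(N_j,B(s))\,ds+2\ln(N_j+2). \tag{17}$$

**Step 4: summation.** By (16) and (17),

$$\sum_t\lambda_t(y_t-z_t)^2\le\int_0^1\Gamma(s)\,ds+\sum_{j\ge1}2^{1-j}\ln(N_j+2), \tag{18}$$

where $\Gamma(s):=\sum_t(\lambda_t-1)_++\sum_j2^{-j}\min(N_j,B(s))$.

Fix $s$ and choose $i\ge0$ such that $\theta:=2^{-i}$ lies in $[n/B(s),\,2n/B(s))$. Bound the minimum by $N_j$ for $j\le i$ and by $B(s)$ for $j>i$. Then (15) and Lemma 1 give

$$\Gamma(s)\le\sum_t(\lambda_t-\theta)_++\theta B(s)\le n(\ell+\ln60+2)+n\ln\Big(1+\frac{k(s)}n\Big).$$

The last term is at most

$$\sum_{k=0}^{k(s)-1}\frac n{n+k}=1+\sum_{k=1}^T\frac n{n+k}\mathbf 1\{\bar\rho_k^2>s\}.$$

We have $\bar\rho_k^2\le\rho_k^2+2e^{-k/n}$ and $\sum_{k\ge1}e^{-k/n}\le n$. Integrating over $s$,

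$$\int_0^1\Gamma(s)\,ds\le\sum_{k=1}^T\frac{n\rho_k^2}{n+k}+n\ell+9.1n .$$

Next, (15) and Lemma 1 give $2^{-j}N_j\le n(\ell+j\ln2)\le nj(1+\ell)$. Hence $N_j+2\le4^jn(1+\ell)$, and the last sum in (18) is at most

$$4\ln4+2\ln n+2\ln(1+\ell)\le5.6n+2\ln(1+\ell).$$

Theorem 2 with $u=1$ adds at most 2 to the right side of (18), which gives (5). Theorem 2 with $u=0$ gives (4). ∎

### A.3 Proof of Theorem 4

We use the van Trees argument [6], which Gaillard et al. [5] introduced into this problem. The additional ingredient is a noise distribution that stays within distance 1 of its unknown mean, yet has Fisher information close to 1 when Learner predicts well.

By conditioning on Learner's random choices we may assume that Learner is deterministic. If $\sigma_1=0$, take $u=0$ and $y_t=0$. On trials with $x_t=0$ or $\sigma_t=0$ Nature plays $y_t=u\cdot x_t$. The former carry no information, the latter come last, and both contribute non-negatively to the left side and zero to $\sum_t\sigma_t^2\lambda_t$. We therefore ignore them.

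**Step 1: the noise.** The density $\varphi(z):=\cos^2(\pi z/2)\mathbf 1\{|z|\le1\}$ has mean 0, variance $1/3-2/\pi^2$ and Fisher information $\pi^2$. For $0<\epsilon\le1/4$ and $\xi\in\mathbb R$ put $\alpha:=\frac\pi2\min(1,\xi^2/\epsilon^2)$. Let $Q_\xi^\epsilon$ be the following mixture:

- with probability $\cos^2\alpha$, the distribution on the two points $\pm(1-\epsilon)$ with mean $\xi$;
- with probability $\sin^2\alpha$, the density $\varphi(\cdot-\xi)$.

The first component is present only when $|\xi|<\epsilon$. So $Q_\xi^\epsilon$ has mean $\xi$ and is supported in $[\xi-1,\xi+1]$. Its density with respect to Lebesgue measure plus unit masses at $\pm(1-\epsilon)$ is continuously differentiable in $\xi$.

Its Fisher information $\mathcal I(\xi)$ equals $\pi^2$ for $|\xi|\ge\epsilon$. For $|\xi|<\epsilon$, as the two components are mutually singular,

$$\mathcal I(\xi)=\frac{4\pi^2\xi^2}{\epsilon^4}+\frac{\cos^2\alpha}{(1-\epsilon)^2-\xi^2}+\pi^2\sin^2\alpha .$$

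The middle term is at most $1/(1-2\epsilon)\le1+4\epsilon$. The last is at most $\pi^2\alpha\le\pi^3\xi^2/(32\epsilon^4)$. Thus $\mathcal I$ is bounded, and for all $\xi$

$$\mathcal I(\xi)\le1+4\epsilon+41\xi^2/\epsilon^4. \tag{19}$$

**Step 2: Nature's strategy.** Put

$$\bar a:=\max(a,42000R^2),\qquad\bar v_t:=x_t'\Big(\bar aI+\sum_{s<t}x_sx_s'\Big)^{-1}x_t,\qquad\epsilon_t:=(41\bar v_t)^{1/5}.$$

Then $\bar v_t\le\bar c:=R^2/\bar a\le1/42000$, so $\epsilon_t\le(41\bar c)^{1/5}\le1/4$.

The coordinates of $u$ in the given basis are independent variables with density $\varphi$, multiplied by $\pi\sigma_1/\sqrt{\bar a}$. They are bounded by $\sigma_1/(2R)$. The prior has information matrix $(\bar a/\sigma_1^2)I$, and

$$a\,\mathbf E\|u\|^2\le(\pi^2/3-2)n\sigma_1^2\le1.3\,n\sigma_1^2. \tag{20}$$

At trial $t$ Nature puts $\xi_t:=(u\cdot x_t-p_t)/\sigma_t$, draws $\eta_t$ from $Q_{\xi_t}^{\epsilon_t}$, and plays $y_t:=p_t+\sigma_t\eta_t$. Then $|y_t-u\cdot x_t|\le\sigma_t$, and $y_t$ has mean $u\cdot x_t$ given $u$ and the past. With $W_t:=\mathbf E\xi_t^2$ it follows that

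$$\mathbf E\big(L_T(\text{Learner})-L_T(u)\big)=\sum_t\sigma_t^2W_t. \tag{21}$$

We may assume that all $W_t$ are finite.

**Step 3: information.** Define the deterministic quantities

$$\kappa_t:=1+4\epsilon_t+\frac{\epsilon_tW_t}{\bar v_t},\qquad H_t:=\bar aI+\sum_{s\le t}\kappa_sx_sx_s',\qquad q_t:=x_t'H_{t-1}^{-1}x_t .$$

By (19), the expected Fisher information of trial $t$ is at most $\kappa_t$. Since $\kappa_s\ge1$, we have $q_t\le\bar v_t$. We show that $q_t\le W_t$ as well.

For fixed $\eta_1,\dots,\eta_{t-1}$ the predictions $p_1,\dots,p_t$ are fixed. The joint density of $(u,\eta_1,\dots,\eta_{t-1})$ is then a continuously differentiable function of $u$ with compact support. Let $V$ be the gradient in $u$ of its logarithm. Integration by parts gives

$$\mathbf E\big((p_t-u\cdot x_t)V\big)=x_t .$$

The vector $V$ is the sum of the score of the prior and the scores of the trials $s<t$. Each of the latter has mean zero given $u$ and the preceding trials, so the cross terms in $J:=\mathbf EVV'$ vanish. Hence $J$ is positive definite and

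$$J\preceq\frac{\bar a}{\sigma_1^2}I+\sum_{s<t}\frac{\kappa_s}{\sigma_s^2}x_sx_s'\preceq\frac{H_{t-1}}{\sigma_t^2}.$$

The Cauchy–Schwarz inequality for $p_t-u\cdot x_t$ and $x_t'J^{-1}V$ now gives $\sigma_t^2W_t\ge x_t'J^{-1}x_t\ge\sigma_t^2q_t$.

Using $q_t\le\min(\bar v_t,W_t)$, we obtain

$$\ln\frac{\det H_t}{\det H_{t-1}}\le\kappa_tq_t=q_t+4\epsilon_tq_t+\frac{\epsilon_tq_t^2}{\bar v_t}+\frac{\epsilon_tq_t}{\bar v_t}(W_t-q_t)\le W_t+5\epsilon_t\bar v_t. \tag{22}$$

**Step 4: summation.** Let $\bar\lambda_t:=\ln(1+\bar v_t)\le\bar c$. By Lemma 1 with $\bar a$ in place of $a$,

$$\sum_t\bar\lambda_t^{6/5}=\frac6{25}\int_0^{\bar c}\sum_t(\bar\lambda_t-\theta)_+\,\theta^{-4/5}d\theta\le\frac{6n}{25}\int_0^{\bar c}\ln\frac{\bar c}\theta\;\theta^{-4/5}d\theta=6n\bar c^{1/5}.$$

Since $\bar v_t\le(1+\bar c)\bar\lambda_t$,

$$\sum_t5\epsilon_t\bar v_t\le30n(41\bar c)^{1/5}(1+\bar c)^{6/5}\le7.6n .$$

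Also $H_t\succeq A_t$ and $\ln(\bar a/a)\le10.7+\ln^+(R^2/a)$. Summing (22), we find that for every $t$

$$\sum_{s\le t}(W_s-\lambda_s)\ge-n\big(18.3+\ln^+(R^2/a)\big).$$

Multiply this by $\sigma_t^2-\sigma_{t+1}^2\ge0$, where $\sigma_{T+1}:=0$, and sum over $t$. Together with (20) and (21), this proves the theorem. ∎

### A.4 Proof of Theorem 3

Let $S:=\sum_kn\sigma_k^2/(n+k)$ and $m:=\lfloor T/n\rfloor$. If $m=0$, then $S\le n$ and Nature may play zeros throughout. Otherwise put $\tau_j:=\sigma_{jn}$ for $1\le j\le m$, $\tau_{m+1}:=0$, and $d_K:=\tau_K^2-\tau_{K+1}^2$. Grouping the terms of $S$ into blocks of $n$,

$$\frac Sn\le1+\sum_{j=1}^m\frac{\tau_j^2}{j+1}\le1+\sum_{K=1}^md_K\ln(K+1). \tag{23}$$

For $0\le j\le m$ define $s_j\ge0$ and $c_j$ by

$$s_j^2:=\sum_{K=1}^md_K(1-j/K)_+,\qquad c_j:=1-s_j^2 .$$

Then $s_m=0$ and $s_j\le\tau_j$ for $j\ge1$. The sequence $c_j$ is non-decreasing and concave, lies in $[0,1]$, and is positive for $j\ge1$.

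Let $f_1,\dots,f_n$ be the vectors with components $f_i(l):=\cos(2\pi il/n-\pi/4)$, $l=1,\dots,n$. They are orthogonal, with $\|f_i\|^2=n/2$ and $\|f_i\|_\infty\le1$. In the $j$th block of $n$ trials Nature presents $c_jf_1,\dots,c_jf_n$, with tolerance $s_j$ for the residuals. Any remaining trials have $x_t=0$ and tolerance 0.

Apply Theorem 4 to these vectors and tolerances, with $a=R^2=n/2$ and the basis $f_i/R$. Then $\|u\|^2\le1/2$. In block $j$ we have $|y_t-u\cdot x_t|\le s_j\le\sigma_t$ and $|y_t|\le c_j/2+\sqrt{1-c_j}\le1$, as required.

The sum of the $\lambda_t$ over the first $j$ blocks is $n\Lambda_j$, where $\Lambda_j:=\ln(1+\sum_{i=1}^jc_i^2)$. For $j<m$, concavity gives $c_i\ge ic_{j+1}/(j+1)$ whenever $i\le j+1$. Therefore

$$\Lambda_j\ge\ln\sum_{i=1}^{j+1}c_i^2\ge\ln(j+1)+2\ln c_{j+1}-\ln3 .$$

By summation by parts, the main term in Theorem 4 equals $n\sum_{j=1}^{m-1}(c_{j+1}-c_j)\Lambda_j$. We have

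$$c_{j+1}-c_j=\sum_{K>j}\frac{d_K}K,\qquad\sum_j(c_{j+1}-c_j)\ln c_{j+1}\ge\int_0^1\ln z\,dz=-1 .$$

So the main term is at least

$$n\Big(\sum_Kd_K\frac{\ln K!}K-2-\ln3\Big)\ge S-5.1n,$$

by $K!\ge((K+1)/e)^K$ and (23). Theorem 4 subtracts at most $20n$. Replacing $\frac n2\|u\|^2$ by $n\|u\|^2$ subtracts at most a further $n/4$. ∎

### A.5 Proof of Theorem 5

The upper bound follows from (5) and (7), using the weight $u=1$. For the lower bounds, note that $\Phi_T=\sum_ty_t^2$ at the ends of blocks, and that $A_t\le a+j(1+1/N)$ throughout block $j$.

The AA and ridge regression predict $bx_t/A_t$ and $bx_t/A_{t-1}$ respectively, where $b=\sum_{s<t}x_sy_s$. At the first trial of a block $b=0$. At the other trials $b$ runs through $1,1-N^{-3},\dots,N^{-3}$. There $p_t\in[0,1]$, so truncation has no effect, and

$$(y_t-p_t)^2-y_t^2\ge\frac{2p_t}N\ge\frac{2bN^{-3}}{a+j(1+1/N)}.$$

These values of $b$ sum to more than $N^3/2$. Block $j$ therefore adds at least $1/(a+j(1+1/N))$ to the regret, and summing over $j$ gives the claim.

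The algorithm of [10] is ridge regression in which trial $t$ receives weight $1+\delta_t$, where

$$\delta_t:=\frac{x_t^2}{\tilde A_{t-1}-x_t^2},\qquad\tilde A_t:=a+\sum_{s\le t}(1+\delta_s)x_s^2 .$$

By the computation leading to (9), the minimum of its weighted, regularized loss grows at trial $t$ by

$$\frac{(1+\delta_t)(y_t-p_t)^2}{1+(1+\delta_t)x_t^2/\tilde A_{t-1}}=(y_t-p_t)^2 .$$

Its total loss thus equals that minimum, which at the end of a block is

$$\Phi_T+\sum_t\delta_ty_t^2-\frac{\big(\sum_t\delta_tx_ty_t\big)^2}{\tilde A_T}.$$

Since $a>1$, we have $\delta_t\le x_t^2/(A_{t-1}-1)=O(\lambda_t)$, so $\sum_t\delta_t=O(\ln T)$. Hence the last fraction tends to 0, and $\tilde A_t=A_t+O(\ln(t+1))$. The first trial of block $j$ then has

$$\delta_ty_t^2\ge\frac1{j(1+1/N)+O(\ln(j+1))},$$

and summing over $j$ completes the proof. ∎
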